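\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}

\title{Minimax estimators of cross-partial derivatives\\ for every number of model runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

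\begin{document}
\maketitle

\begin{abstract}
Screening interactions and building derivative-based emulators call for all the cross-partial derivatives of a given order $k$, computed from one set of model runs. For H\"older-smooth functions of $d$ inputs, Lamboni (2024) estimated each of them with mean squared error $\mathcal{O}(d^k/n)$ from $n$ runs, and asked for parametric rates free of the curse of dimensionality. This paper shows that, for fixed $k$ and for all $n$ and $d$, the minimax error over adaptive randomized methods has the exact order
$$
\min\left\{1,\ \frac{d^{k-1}}{n}\Big(1-\frac nD\Big)_+\right\},\qquad D=\sum_{j=0}^k\binom dj .
$$
Thus a factor $d$ is gained, and the error vanishes exactly when $n\geq D$. If the $k$-th derivative has Frobenius norm at most $S$, then $S^2$ replaces $d^{k-1}$. On these classes, a dimension-free parametric rate therefore exists if and only if $S$ stays bounded. Evaluating the model at complex points does not remove the factor $d^{k-1}$. The results are applied to the upper-bounds of sensitivity indices.
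\end{abstract}

\section{Introduction}

Cross-partial derivatives describe how the inputs of a model interact. They are the ingredients of the derivative-based ANOVA (\cite{lamboni22}) and of the upper-bounds used for screening interactions (\cite{roustant14}). A model with $d$ inputs has $\binom dk$ such derivatives of order $k$ at each point. When it is a simulator that only returns values, one would like a single, small set of runs to serve for all of them.

Deterministic finite differences need a number of runs of order $d^k$; designs with $(d+1)(d+2)/2$ points for the Hessian are studied in \cite{hare23}. Random perturbations work with smaller budgets. For gradients, see \cite{akhavan23,lamboni24axioms} and the references therein. For Hessians, two independent perturbations are used in \cite{spall00}. With $m$ orthogonal directions, the total variances in \cite{feng22} have leading terms $(d/m-1)\|\nabla f\|_2^2$ for $2m$ runs and $(d^2/m^2-1)\|\nabla^2f\|_F^2$ for $4m^2$ runs.

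Arbitrary orders are treated by Lamboni \cite{lamboni24}, which is the closest work. Using $N$ random directions and $k+1$ runs along each, Theorem 2 and Corollary 4 of that paper bound the mean squared error (MSE) for every cross-partial derivative of order $k$ by $\mathcal{O}(N^{-1}d^k)$. Its conclusion asks for parametric rates that avoid the curse of dimensionality, and suggests complex arguments as a possible tool. Complex nodes have since been used in \cite{fang26} to keep the variance bounded as the step tends to zero, but the limiting variance can still be of order $d^k$ (see Section \ref{sec:ill}). Lower bounds for gradients are given in \cite{alab20,lam20}. They come from the noise in the observations, so they do not apply to deterministic simulators.

Put $D:=\sum_{j=0}^k\binom dj$. For exact model runs and any order $k$, this paper provides
\begin{itemize}
\item estimators with MSE $\mathcal{O}(N^{-1}d^{k-1})$ under the smoothness assumptions of \cite{lamboni24}, one of which is dimension-free when the $k$-th derivative has a bounded Frobenius norm;
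\item a design with $n<D$ runs whose MSE decreases in proportion to $D-n$, down to $n=D-1$;
\item matching lower bounds for all adaptive randomized methods, for every $n$ and $d$ and without logarithmic factors;
\item an answer to the question of \cite{lamboni24}: on the class considered there, a dimension-free parametric rate exists if and only if $k=1$, even with complex arguments.
\end{itemize}

Several tools are borrowed. Combining random directions with Richardson-type constraints follows \cite{lamboni24}, and using independent directions extends \cite{spall00,feng22}. Poincar\'e inequalities control the variance of gradient estimators in \cite{akhavan23,loginov26}. Random blocks with random signs are the device of \cite{charikar04}. For the lower bounds, we use truncated Gaussian priors (\cite{heinrich92,kunsch17}), and we hide a spike in a Gaussian background, as in sparse recovery (\cite{price11}). The exact value $D$ comes from Inequality (\ref{eq:key}) below, a Hilbert-space counterpart of the counting inequalities for Hilbert functions in \cite{nie15}.

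Section \ref{sec:pre} fixes the setting. Section \ref{sec:sur} gives the new expressions, their estimators and the main result (Theorem \ref{th:main}). Section \ref{sec:si} deals with sensitivity indices, Section \ref{sec:ill} works out two test functions, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

Fix integers $1\le k\le d$ and $\alpha\ge k+1$, and a point $\x\in\R^d$. For $u\subseteq\{1,\ldots,d\}$, write $\D^uf:=(\prod_{i\in u}\partial/\partial x_i)f$ and $\y^u:=\prod_{i\in u}y_i$. Unless stated otherwise, $|u|=k$. The letters $c,C$ denote positive constants that depend only on $k$ and $\alpha$, and $a\asymp b$ means $cb\le a\le Cb$. Since $(d/k)^k\le\binom dk\le D\le(d+1)^k$, we have $D\asymp\binom dk\asymp d^k$.

The $j$-th derivative $\nabla^jf(\y)$ is a symmetric $j$-linear form. For a $j$-linear form $T$, let $\|T\|_\op$ be the maximum of $|T(\vv_1,\ldots,\vv_j)|$ over unit vectors, and let $\|T\|_F^2$ be the sum of its $d^j$ squared entries. Banach's theorem (\cite{banach38}) states that, for symmetric $T$, this maximum is reached with $\vv_1=\cdots=\vv_j$. Fixing all the indices of $T$ but one gives a vector of length at most $\|T\|_\op$, so
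\begin{equation}\label{eq:norms}
\|T\|_\op\le\|T\|_F\le d^{(j-1)/2}\|T\|_\op .
\end{equation}

Given $M_j>0$, let $\HH_j$ be the set of $f\in C^{j-1}(\R^d)$ such that $\nabla^{j-1}f$ is $M_j$-Lipschitz for $\|\cdot\|_\op$. This is the H\"older space of \cite{lamboni24}, with the constant there equal to $M_j/j!$. (Use Taylor's formula in one direction, and mollification with Banach's theorem in the other.) We work with
$$
\F_S:=\left\{f\in\HH_k\cap\cdots\cap\HH_\alpha:\ \|\nabla^kf(\x)\|_F\le S\right\},\qquad M_k\le S\le S_{\max}:=d^{(k-1)/2}M_k .
$$
By (\ref{eq:norms}), the Frobenius constraint is void when $S=S_{\max}$. The rate $N^{-1}d^k$ of \cite{lamboni24} involves the constants $M_k$ and $M_{k+1}$, so it refers to $\F_{S_{\max}}$ with $\alpha=k+1$.

A \emph{method with $n\geq1$ runs} draws a random seed and evaluates $f$ at $n$ points or fewer. Each point is a measurable function of the seed and of the previous values. The method then returns an estimate $\widehat\theta_u$ for every $u$. The minimax errors are
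\begin{align*}
\RR_n(S)&:=\inf\ \sup_{f\in\F_S}\ \max_{|u|=k}\ \E\big[(\widehat\theta_u-\D^uf(\x))^2\big],\\
\RR_n^{tot}(S)&:=\inf\ \sup_{f\in\F_S}\ \sum_{|u|=k}\E\big[(\widehat\theta_u-\D^uf(\x))^2\big],
\end{align*}
where the infima are over such methods. The same runs must serve all the subsets $u$, as they do in \cite{lamboni24}.

We use two standard facts about $\V\sim\mathcal N(0,I_d)$. If $g$ is $C^1$, and $g,\nabla g$ grow at most polynomially, then $\E[g(\V)V_i]=\E[\partial_ig(\V)]$ (Stein's identity) and $\mathrm{Var}[g(\V)]\le\E\|\nabla g(\V)\|_2^2$ (Poincar\'e's inequality).

\section{Surrogates of cross-partial derivatives and their minimax errors}\label{sec:sur}

\subsection{Expressions of cross-partial derivatives and their biases}

Our first expression uses one random direction for each of the $k$ differentiations. Take distinct $\beta_1,\ldots,\beta_L>0$, and let $C_1,\ldots,C_L$ solve the Vandermonde system
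$$
\sum_{\ell=1}^LC_\ell\beta_\ell^{2r}=\delta_{0,r},\qquad r=0,\ldots,L-1 .
$$
The simplest choice is $L=\beta_1=C_1=1$. For $h>0$ and $\vv^{(1)},\ldots,\vv^{(k)}\in\R^d$, define
$$
Z(\vv^{(1)},\ldots,\vv^{(k)}):=\sum_{\ell=1}^L\frac{C_\ell}{(2\beta_\ell h)^k}\sum_{s\in\{-1,1\}^k}s_1\cdots s_k\,f\Big(\x+\beta_\ell h\sum_{j=1}^ks_j\vv^{(j)}\Big).
$$
One value of $Z$ costs $2^kL$ runs. Let $\V^{(1)},\ldots,\V^{(k)}$ be independent $\mathcal N(0,I_d)$ vectors. For $u=\{i_1<\cdots<i_k\}$ and $\nu:=\alpha-k$, put
$$
W_u:=Z(\V^{(1)},\ldots,\V^{(k)})\prod_{j=1}^kV^{(j)}_{i_j},\qquad
b_h:=M_\alpha\big(h\sqrt{kd}\big)^{\nu}\sum_{\ell=1}^L|C_\ell|\beta_\ell^{\nu}.
$$

\begin{theorem}\label{th:bias}
If $f\in\HH_\alpha$ with $k<\alpha\le k+2L$, then $|\E[W_u]-\D^uf(\x)|\le b_h$ for every $u$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:pol}.
\end{proof}

The order $h^{2L}$ of \cite[Theorem 1]{lamboni24} is thus preserved, and the bound is dimension-free once $h$ is scaled by $d^{-1/2}$.

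\subsection{Convergence analysis}

Let $\widehat{\D^uf}(\x)$ be the average of $N$ independent copies of $W_u$. All these estimators are computed from the same $2^kLN$ runs.

\begin{theorem}\label{th:mse}
Under the assumptions of Theorem \ref{th:bias}, for every $u$,
\begin{equation}\label{eq:var}
\mathrm{Var}\big[\widehat{\D^uf}(\x)\big]\le\frac{6^k}{N}\Big(\|\nabla^kf(\x)\|_F+d^{(k-1)/2}b_h\Big)^2 .
\end{equation}
Consequently, if $f\in\F_S$ and $h$ is so small that $b_h^2\le S^2/\max(N,d^{k-1})$, then
\begin{equation}\label{eq:mse}
\E\Big[\big(\widehat{\D^uf}(\x)-\D^uf(\x)\big)^2\Big]\le\frac{5\cdot6^kS^2}{N}\le\frac{5\cdot6^kM_k^2\,d^{k-1}}{N}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:pol}.
\end{proof}

The factor $d$ can also be gained from the very runs used in \cite{lamboni24}. Take distinct reals $\beta'_1,\ldots,\beta'_{k+1}$ and coefficients with $\sum_\ell C'_\ell(\beta'_\ell)^r=\delta_{k,r}$ for $r=0,\ldots,k$. Put
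$$
Y(\vv):=h^{-k}\sum_{\ell=1}^{k+1}C'_\ell f(\x+\beta'_\ell h\vv),\qquad\Gamma_r:=\sum_{\ell=1}^{k+1}\big|C'_\ell(\beta'_\ell)^r\big| .
$$
For an i.i.d.\ sample $\V_1,\ldots,\V_N$ from $\mathcal N(0,I_d)$, the estimator of \cite{lamboni24} is $N^{-1}\sum_iY(\V_i)\V_i^u$. We replace this sample mean with a sample covariance:
$$
\widetilde{\D^uf}(\x):=\frac1{N-1}\sum_{i=1}^N\big(Y(\V_i)-\overline Y\big)\V_i^u,\qquad\overline Y:=\frac1N\sum_{i=1}^NY(\V_i).
$$

\begin{prop}\label{pr:cov}
If $f\in\HH_k\cap\HH_{k+1}$ and $N\ge2$, then for every $u$,
$$
\E\Big[\big(\widetilde{\D^uf}(\x)-\D^uf(\x)\big)^2\Big]\le\Gamma_{k+1}^2M_{k+1}^2\,dh^2+7\cdot3^{k/2}\Big(\frac{\Gamma_kM_k}{(k-1)!}\Big)^2\frac{(d+4k)^{k-1}}{N}.
$$
\end{prop}
\begin{proof}
See Appendix \ref{app:cov}.
\end{proof}

\subsection{Nearly complete designs}\label{sec:design}

When $n$ is close to $D$, independent sampling is no longer optimal. Given signs $\mathbf s\in\{-1,1\}^d$, the canonical basis $(\mathbf e_i)$ and $A\subseteq\{1,\ldots,d\}$, put
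$$
\x_A:=\x+h\sum_{i\in A}s_i\mathbf e_i,\qquad\Delta_A:=\sum_{B\subseteq A}(-1)^{|A|-|B|}f(\x_B).
$$
The \emph{complete design} consists of the $D$ points $\x_A$ with $|A|\le k$. It gives $\mathbf s^uh^{-k}\Delta_u=\D^uf(\x)+\mathcal{O}(h)$. Simply omitting a point would lose one derivative entirely. The following design spreads that loss over many derivatives.

Assume $d\ge2k$. Let $I,I'\subseteq\{1,\ldots,d\}$ be disjoint sets of size $\lfloor d/2\rfloor$, and put $K:=\binom{\lfloor d/2\rfloor}{k}$. For an integer $1\le r\le K/2$, let $q:=\lfloor K/r\rfloor\ge2$, and fix distinct $k$-subsets $w_1,\ldots,w_r$ of $I'$. Draw uniformly $r$ disjoint families $\mathcal B_1,\ldots,\mathcal B_r$, each made of $q$ of the $k$-subsets of $I$. Draw $\mathbf s$ uniformly and independently of them. Then modify the complete design as follows, for $j=1,\ldots,r$:
\begin{center}
delete $\x_{w_j}$, and replace $\x_v$ with $\x_{v\cup w_j}$ for every $v\in\mathcal B_j$.
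\end{center}

\begin{prop}\label{pr:design}
These $D-r$ runs give estimators $\widehat\theta_u$, linear in the observed values, such that for all $f\in\HH_{k+1}$ and all $u$,
$$
\E\big[(\widehat\theta_u-\D^uf(\x))^2\big]\le\frac{12\,r}{K^2}\|\nabla^kf(\x)\|_F^2+CM_{k+1}^2h^2 .
$$
\end{prop}
\begin{proof}
The estimators and the proof are given in Appendix \ref{app:design}.
\end{proof}

\subsection{Minimax rates of convergence}

The main result states that no method improves on these constructions by more than a constant factor.

\begin{theorem}\label{th:main}
For all $d\ge k$, $n\ge1$ and $M_k\le S\le S_{\max}$,
\begin{equation}\label{eq:main}
\RR_n(S)\asymp\min\left\{M_k^2,\ \frac{S^2}{n}\Big(1-\frac nD\Big)_+\right\},\qquad
\RR_n^{tot}(S)\asymp S^2\Big(1-\frac nD\Big)_+ .
\end{equation}
In particular, on the class of \cite{lamboni24},
$$
\RR_n(S_{\max})\asymp M_k^2\min\left\{1,\ \frac{d^{k-1}}{n}\Big(1-\frac nD\Big)_+\right\}.
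$$
The upper bounds use only non-adaptive linear methods.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{corollary}\label{co:free}
We have $\sup_{n\ge1}n\,\RR_n(S)\asymp S^2$. Hence a bound $\mathcal{O}(n^{-1})$ holds on $\F_S$ uniformly in $d$ if and only if $S$ is bounded in $d$. On $\F_{S_{\max}}$ with $M_k$ fixed, this happens if and only if $k=1$.
\end{corollary}
\begin{proof}
The upper bound is immediate from (\ref{eq:main}). For the lower bound, take $n=\lfloor\min(S^2/M_k^2,\,D/2)\rfloor$. Since $1\le S^2/M_k^2\le d^{k-1}\le CD$ and $D\ge2$, we have $n\asymp S^2/M_k^2$ and $\RR_n(S)\asymp M_k^2$.
\end{proof}

After screening, only some interactions may be of interest. The number of runs needed for arbitrary accuracy is again known exactly.

\begin{corollary}\label{co:family}
Let $\mathcal U$ be a non-empty family of $k$-subsets, and let $D_{\mathcal U}$ be the number of sets contained in some member of $\mathcal U$. When the maximum defining $\RR_n(S)$ is restricted to $u\in\mathcal U$, the minimax error is zero if and only if $n\ge D_{\mathcal U}$.
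\end{corollary}
\begin{proof}
See the end of Appendix \ref{app:main}.
\end{proof}

\begin{rem}
Extra smoothness does not change the rates in (\ref{eq:main}). Bounds on the lower derivatives do not change them either: when $M_k=\cdots=M_\alpha=M$, the functions used for the lower bounds are $C^\infty$, have compact support, and satisfy $\|\nabla^jf\|_\op\le M$ for all $0\le j\le\alpha$.
\end{rem}

The constants in Theorem \ref{th:main} depend on $k$. The next result lets $k$ grow with $d$, and allows more general observations.

\begin{theorem}\label{th:allk}
There is an absolute constant $C_*$ such that, for all $1\le k\le d$ and $1\le n\le\binom dk/64$,
$$
C_*^{-k}\Lambda\le\RR_n(S_{\max})\le C_*^{k}\Lambda,\qquad\Lambda:=\Big(\frac{M_k}{k!}\Big)^2\min\Big\{k^k,\ \frac{d^{k-1}}n\Big\}.
$$
The lower bound remains true when $f$ is known to be a homogeneous polynomial of degree $k$ in $\y-\x$, and each run may return any adaptively chosen real linear functional of $f$.
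\end{theorem}
\begin{proof}
See Appendix \ref{app:allk}.
\end{proof}

The value of a real polynomial at a point of $\mathbb C^d$ amounts to two real linear functionals. So complex arguments cannot remove the factor $d^{k-1}$.

\section{Applications: upper-bounds of sensitivity indices}\label{sec:si}

Let $\X$ have independent components with distribution functions $F_j$ and densities $\rho_j$. The non-normalized total-interaction index of $\X_u$ is bounded above by (\cite{lamboni22,lamboni24})
$$
\Sigma_u^{ub}:=\E\big[\omega_u(\X)\,(\D^uf(\X))^2\big],\qquad\omega_u(\X):=\prod_{j\in u}\frac{F_j(X_j)[1-F_j(X_j)]}{2\rho_j(X_j)^2}.
$$
Draw independent copies $\X_1,\ldots,\X_{N_1}$ of $\X$. At each $\X_i$, compute two estimates $\widehat\theta_{u,i}$ and $\widehat\theta'_{u,i}$ of $\D^uf(\X_i)$ as in Theorem \ref{th:mse}, using fresh directions each time. Take $L=1$, $\alpha=k+1$, $N=6^kd^{k-1}$ and $b_h\le M_k/\sqrt{N_1}$. This costs $n=2\cdot12^kd^{k-1}N_1$ runs for all the subsets together. Put
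$$
\widehat{\Sigma_u^{ub}}:=\frac1{N_1}\sum_{i=1}^{N_1}\omega_u(\X_i)\,\widehat\theta_{u,i}\,\widehat\theta'_{u,i}.
$$

\begin{prop}
If $f\in\HH_k\cap\HH_{k+1}$ and $\E[\omega_u(\X)^2]<\infty$, then
$$
\E\Big[\big(\widehat{\Sigma_u^{ub}}-\Sigma_u^{ub}\big)^2\Big]\le\frac{73\,M_k^4\,\E[\omega_u(\X)^2]}{N_1}=\mathcal{O}\big(n^{-1}d^{k-1}\big).
$$
\end{prop}
\begin{proof}
Given $\X_i$, the two estimates are independent. Their common mean $\mu$ satisfies $|\mu-\D^uf(\X_i)|\le b_h\le M_k$, and their variance is at most $4M_k^2$ by (\ref{eq:norms}) and (\ref{eq:var}). Hence their product has second moment at most $64M_k^4$, and $|\mu^2-(\D^uf(\X_i))^2|\le3M_kb_h$. Adding the variance and the squared bias gives the result.
\end{proof}

\section{Illustrations: two test functions}\label{sec:ill}

\subsection{A radial polynomial}

For even $k$, let $f(\y)=M_k\|\y-\x\|_2^k/k!$. By Banach's theorem $f\in\F_{S_{\max}}$, and $\D^uf(\x)=0$. Consider the estimator of \cite{lamboni24} with any nodes, a common bandwidth, and independent symmetric perturbations. If $\mathbf R$ denotes the standardized perturbation, that estimator is an average of $N$ copies of the centered variable $(M_k/k!)\|\mathbf R\|_2^k\mathbf R^u$. Since $\|\mathbf R\|_2^2\ge\sum_{i\notin u}R_i^2$, independence and Jensen's inequality show that its MSE is at least
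$$
\Big(\frac{M_k}{k!}\Big)^2\frac{(d-k)^k}{N}.
$$
The factor $d^k$ therefore belongs to that estimator, and a finer analysis could not remove it. For Gaussian $\mathbf R$, the same variable gives the limiting variance in \cite[Theorem 4.2]{fang26}.

In contrast, an entry of $\nabla^kf$ vanishes unless its indices can be grouped into equal pairs. So $\|\nabla^kf\|_F^2\le CM_k^2d^{k/2}$, and Theorem \ref{th:mse} gives the MSE $\mathcal{O}(N^{-1}d^{k/2})$.

\subsection{A function with an active subspace}

Let $f\in\HH_k\cap\HH_{k+1}$ depend only on the orthogonal projection of $\y$ onto a subspace of dimension $m$. The Frobenius norm is invariant under rotations, so (\ref{eq:norms}) gives $\|\nabla^kf(\x)\|_F^2\le m^{k-1}M_k^2$. Theorem \ref{th:mse} then yields the MSE $\mathcal{O}(N^{-1}m^{k-1})$ for every $d$, without any knowledge of the subspace.

\section{Conclusion}\label{sec:con}

We have determined the order of the minimax MSE for computing all the cross-partial derivatives of order $k$ from $n$ model runs, for every $n$ and $d$. On the H\"older class, nothing beats the zero estimator by more than a constant factor until $n$ is of order $d^{k-1}$. The error is then of order $n^{-1}d^{k-1}(1-n/D)$, and it vanishes at $n=D$. Adaptive designs and higher smoothness leave this order unchanged, whereas a bounded Frobenius norm gives a dimension-free parametric rate.

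We have not found the exact constants. Their growth with $k$ is identified only up to a factor $C_*^k$, and only in the range of Theorem \ref{th:allk}. All the results assume exact runs, so the choice of $h$ under rounding errors needs a separate study.

\begin{appendices}

\section{Proof of Theorems \ref{th:bias} and \ref{th:mse}}\label{app:pol}

Since $f\in\HH_\alpha$, the function $Z$ is $C^k$, and its derivatives up to order $k$ grow at most polynomially. Let $J$ be the tensor with entries $\partial^kZ/\partial v^{(1)}_{m_1}\cdots\partial v^{(k)}_{m_k}$. With $\mathbf w_s:=\sum_js_j\vv^{(j)}$, we have
$$
J=2^{-k}\sum_{s}\sum_{\ell}C_\ell\,\nabla^kf(\x+\beta_\ell h\mathbf w_s).
$$
Expand $\nabla^kf$ about $\x$ to the order $\nu-1\le2L-1$. The odd terms cancel under $s\mapsto-s$, and the constraints cancel the even terms of positive order. Hence $J=\nabla^kf(\x)+Q$ with
$$
\|Q\|_\op\le\frac{M_\alpha h^\nu}{\nu!}\Big(\sum_\ell|C_\ell|\beta_\ell^\nu\Big)2^{-k}\sum_s\|\mathbf w_s\|_2^\nu .
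$$
At the Gaussian directions, $\mathbf w_s\sim\mathcal N(0,kI_d)$, so
$$
\E\|\mathbf w_s\|_2^{2\nu}=k^\nu\prod_{j=0}^{\nu-1}(d+2j)\le(kd)^\nu(\nu!)^2 .
$$
Minkowski's inequality gives $\E\|Q\|_\op^2\le b_h^2$. Applying Stein's identity once in each direction gives $\E[W_u]=\E[J_{i_1\ldots i_k}]$, and Theorem \ref{th:bias} follows.

Next, let $g$ be an odd $C^1$ function on $\R^d$, with $g$ and $\nabla g$ of polynomial growth. Put $A^2:=\E[g(\V)^2V_i^2]$ and $B^2:=\E\|\nabla g(\V)\|_2^2$. As $\E[g]=0$, Stein's identity and Poincar\'e's inequality give
$$
A^2=\E[g^2]+2\E[gV_i\,\partial_ig]\le B^2+2AB .
$$
Thus $A^2\le(1+\sqrt2)^2B^2\le6B^2$.

The function $Z$ is odd in $\vv^{(j)}$, and so are its derivatives with respect to the other directions. We may therefore apply the last inequality to $\V^{(1)},\ldots,\V^{(k)}$ in turn, each time conditionally on the other directions. This gives $\E[W_u^2]\le6^k\,\E\|J\|_F^2$. By (\ref{eq:norms}),
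$$
(\E\|J\|_F^2)^{1/2}\le\|\nabla^kf(\x)\|_F+d^{(k-1)/2}b_h,
$$
which proves (\ref{eq:var}). Under the condition on $h$, the variance is at most $4\cdot6^kS^2/N$ and the squared bias is at most $S^2/N$. This proves (\ref{eq:mse}).

\section{Proof of Proposition \ref{pr:cov}}\label{app:cov}

Put $g:=Y-\E[Y(\V)]$. Then
\begin{equation}\label{eq:ustat}
\widetilde{\D^uf}(\x)=\frac1N\sum_ig(\V_i)\V_i^u-\frac1{N(N-1)}\sum_{i\ne j}g(\V_i)\V_j^u .
\end{equation}
By Stein's identity, the mean is $\E[Y(\V)\V^u]=\sum_\ell C'_\ell(\beta'_\ell)^k\,\E[\D^uf(\x+\beta'_\ell h\V)]$. So the bias is at most $\Gamma_{k+1}M_{k+1}h\sqrt d$ in absolute value.

We have $\nabla Y(\vv)=h^{1-k}\sum_\ell C'_\ell\beta'_\ell\nabla f(\x+\beta'_\ell h\vv)$. The constraints cancel the Taylor terms of $\nabla f$ of orders $0,\ldots,k-2$ (there are none if $k=1$). Hence $\|\nabla Y(\vv)\|_2\le\Gamma_kM_k\|\vv\|_2^{k-1}/(k-1)!$, and
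$$
B:=\big(\E\|\nabla g\|_2^4\big)^{1/2}\le\Big(\frac{\Gamma_kM_k}{(k-1)!}\Big)^2(d+4k)^{k-1}.
$$
Let $A:=(\E[g^4])^{1/2}$. Poincar\'e's inequality for $g$ and for $g^2$ gives $\E[g^2]\le B$ and $A^2\le B^2+4AB$, whence $A\le5B$. By the Cauchy--Schwarz inequality, $\E[g^2(\V^u)^2]\le5\cdot3^{k/2}B$.

Since $g(\V)$ and $\V^u$ are centered, the two sums in (\ref{eq:ustat}) are uncorrelated, and the second term has variance
$$
\frac{\E[g^2]+(\E[g\V^u])^2}{N(N-1)}\le\frac{2B}N .
$$
The total variance is thus at most $7\cdot3^{k/2}B/N$.

\section{Proof of Proposition \ref{pr:design}}\label{app:design}

For $|B|=k$, put $t_B:=\mathbf s^B\D^Bf(\x)$. Write $\approx$ for equality up to an error of at most $CM_{k+1}h$. If $|B|=k$, then $\mathbf s^Bh^{-k}\Delta_B$ is the average of $\D^Bf$ over a $k$-dimensional cube of side $h$ with a vertex at $\x$. Hence $h^{-k}\Delta_B\approx t_B$. If $k<|B|\le2k$, then $h^{-k}\Delta_B$ is a sum of $2^{|B|-k-1}$ differences between averages of one $k$-th derivative over two cubes that are translates by a distance $h$. Hence $h^{-k}\Delta_B\approx0$.

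Call a set $B$ with $|B|\le k$ \emph{retained} if it is neither some $w_j$ nor a member of some $\mathcal B_j$. All sets of size less than $k$ are retained, so $\Delta_B$ can be computed for every retained $B$. Let $v\in\mathcal B_j$. A $k$-subset of $v\cup w_j$ other than $v$ and $w_j$ meets both $I$ and $I'$, and is therefore retained. By M\"obius inversion, $f(\x_A)=\sum_{B\subseteq A}\Delta_B$. We can thus compute
$$
y_v:=h^{-k}\Big(f(\x_{v\cup w_j})-\sum_{B\subseteq v\cup w_j,\ B\text{ retained}}\Delta_B\Big)\approx t_v+t_{w_j}.
$$
Define $\widehat\theta_u:=\mathbf s^u\,\widehat t_u$, where
$$
\widehat t_u:=\begin{cases}
h^{-k}\Delta_u&\text{if $u$ is retained},\\[1mm]
q^{-1}\sum_{v\in\mathcal B_j}y_v&\text{if }u=w_j,\\[1mm]
y_u-(q-1)^{-1}\sum_{v\in\mathcal B_j\setminus\{u\}}y_v&\text{if }u\in\mathcal B_j .
\end{cases}
$$
Then $\widehat t_u-t_u\approx\varepsilon_u$, where $\varepsilon_u$ equals, in the three cases,
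$$
0,\qquad\frac1q\sum_{v\in\mathcal B_j}t_v,\qquad-\frac1{q-1}\sum_{v\in\mathcal B_j\setminus\{u\}}t_v .
$$
The variables $\mathbf s^v$ are orthonormal and independent of the blocks. The block $\mathcal B_j$ is a uniform sample of $q$ sets among $K$. Given $u\in\mathcal B_j$, the rest of that block is a uniform sample of $q-1$ sets among $K-1$. In all cases, therefore,
$$
\E[\varepsilon_u^2]\le\frac{\sum_{|v|=k}(\D^vf(\x))^2}{(q-1)(K-1)}\le\frac{6r}{K^2}\|\nabla^kf(\x)\|_F^2,
$$
because $K/r<q+1\le3(q-1)$ and $K\le2(K-1)$. The inequality $(a+b)^2\le2a^2+2b^2$ completes the proof.

\section{Proof of Theorem \ref{th:main} and Corollary \ref{co:family}}\label{app:main}

\subsection*{Upper bounds}

The zero estimator gives $\RR_n\le M_k^2$ and $\RR_n^{tot}\le S^2$. If $n\ge D$, the complete design with $h\to0$ shows that both errors are zero. Now let $r:=D-n\ge1$. We claim that
$$
\RR_n\le C\,\frac{S^2}{n}\cdot\frac rD .
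$$
For $d\ge2k$ we have $K\asymp D$. So if $d\ge2k$ and $r\le K/2$, the claim follows from Proposition \ref{pr:design} with $h\to0$. Otherwise $r/D\ge c$, since $D\le4^k$ when $d<2k$. If $n\ge2^k$, we then use (\ref{eq:mse}) with $L=1$, smoothness $k+1$ and $N=\lfloor n/2^k\rfloor$. If $n<2^k$, we use $M_k^2\le2^kS^2/n$. This proves the claim.

For the total error, use $\RR_n^{tot}\le S^2$ when $n\le D/2$, and $\RR_n^{tot}\le D\,\RR_n$ when $n>D/2$.

\subsection*{Lower bounds}

We may assume $\x=\mathbf 0$ and $n<D$. Fix a method with $n$ runs. A subset is identified with its indicator vector in $\N^d$, and $(e_\gamma)$ is the canonical basis of $\ell^2(\N^d)$.

\medskip\noindent\emph{Step 1: a random power series.}
Under $\PP_0$, let $g=(g_\gamma)_{\gamma\in\N^d}$ have independent $\mathcal N(0,1)$ entries, independent of the seed. Almost surely, $G(\y):=\sum_\gamma g_\gamma\y^\gamma$ converges absolutely on $(-1,1)^d$. Let $G_j$ be its homogeneous part of degree $j$, and let $A_j$ be the maximum of $|G_j|$ on the unit sphere. By Banach's theorem,
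\begin{equation}\label{eq:der}
\|\nabla^iG_j(\y)\|_\op\le\frac{j!}{(j-i)!}A_j\|\y\|_2^{j-i},\qquad 0\le i\le j .
\end{equation}
For $j\ge1$, take a $1/(2j)$-net of the sphere with at most $(1+4j)^d$ points. By (\ref{eq:der}) with $i=1$, $A_j$ is at most twice the maximum of $|G_j|$ on the net. At a unit vector, $G_j$ is centered Gaussian with variance $\sum_{|\gamma|=j}\y^{2\gamma}\le1$. Since $\log(1+4j)\le(j+1)^2$, we obtain for $\lambda\ge2$
\begin{equation}\label{eq:net}
\PP_0\big(A_j>2\lambda(j+1)\sqrt d\big)\le2(1+4j)^de^{-\lambda^2(j+1)^2d/2}\le2e^{-\lambda^2(j+1)^2d/4}.
\end{equation}
This also holds for $j=0$. Hence the event $\mathcal E:=\{A_j\le2\lambda(j+1)\sqrt d\text{ for all }j\}$ satisfies $\PP_0(\mathcal E^c)\le4e^{-\lambda^2d/4}$.

On $\mathcal E$, (\ref{eq:der}) gives $|g_u|\le k!A_k\le B:=2\lambda(k+1)!\sqrt d$. As $D\le(d+1)^k$, we can fix $\lambda\ge5$, depending only on $k$, so that for every $d$
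\begin{equation}\label{eq:lambda}
(B+2)^2\,\PP_0(\mathcal E^c)^{1/2}\le\frac1{2D}.
\end{equation}
Note that $\PP_0(\mathcal E^c)<0.01$. Summing (\ref{eq:der}) over $j$ shows that, on $\mathcal E$, we have $\|\nabla^iG(\y)\|_\op\le C\sqrt d$ for $\|\y\|_2\le1/2$ and $0\le i\le\alpha$.

\medskip\noindent\emph{Step 2: functions in the class.}
Fix a smooth function $\chi_0$ on $\R$ that equals $1$ near $0$ and vanishes on $[1/5,\infty)$. Put $\chi(\y):=\chi_0(\|\y\|_2^2)$. By the chain rule, each $\|\nabla^i\chi\|_\op$ is bounded independently of $d$. Choose $\tau>0$ with $M_k\tau^{k-j}\le M_j$ for $k<j\le\alpha$, and define
$$
f_g(\y):=a\tau^k\chi(\y/\tau)\,G(\y/\tau),\qquad a:=c_0Sd^{-k/2},
$$
with $f_g(\y)=0$ when $\|\y\|_2>\tau/2$. Then $\D^uf_g(\mathbf 0)=ag_u$. Replacing $g$ with $g+te_u$ adds $t\y^u$ to $G$. For $g\in\mathcal E$, $t\ge0$ and $0\le j\le\alpha$, Leibniz's rule and (\ref{eq:norms}) give
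$$
\sup_{\y}\|\nabla^jf_{g+te_u}(\y)\|_\op\le Ca\tau^{k-j}(\sqrt d+t),\qquad
\|\nabla^kf_{g+te_u}(\mathbf 0)\|_F\le Ca(d^{k/2}+t),
$$
where we used $\|\nabla^k\y^u\|_F=\sqrt{k!}$. Recall that $M_k\le S\le d^{(k-1)/2}M_k$. For $c_0=c_0(k,\alpha)$ small enough, it follows that
\begin{equation}\label{eq:class}
f_{g+te_u}\in\F_S\qquad\text{whenever }g\in\mathcal E\text{ and }0\le t\le c_0M_k/a .
\end{equation}

\medskip\noindent\emph{Step 3: the information in the runs.}
Put $\phi(\mathbf z):=(\mathbf z^\gamma)_\gamma\in\ell^2(\N^d)$ for $\|\mathbf z\|_2\le1/2$. A run at $\tau\mathbf z$ returns a known multiple of $G(\mathbf z)=\langle g,\phi(\mathbf z)\rangle$ if $\|\mathbf z\|_2\le1/2$, and zero otherwise. In the first case we reveal $G(\mathbf z)$ itself.

Apply the Gram--Schmidt procedure to the successive vectors $\phi(\mathbf z)$. This gives $\psi_1,\ldots,\psi_n$, where $\psi_i:=0$ if run $i$ brings no new direction. The data are then equivalent to the seed and the numbers $\zeta_i:=\langle g,\psi_i\rangle$, and $\psi_i$ is determined by the seed and $\zeta_1,\ldots,\zeta_{i-1}$. Let $\Pi_i$ be the orthogonal projector onto the span of $\psi_1,\ldots,\psi_i$, and put
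$$
p_\gamma:=\|\Pi_ne_\gamma\|^2=\sum_{i=1}^n\langle\psi_i,e_\gamma\rangle^2,\qquad\text{so that}\qquad\sum_\gamma p_\gamma\le n .
$$

Suppose that the coefficients are distributed as $g+te_u$. By induction on $i$, given the seed and $\zeta_1,\ldots,\zeta_i$, they are Gaussian with mean $\sum_{l\le i}\zeta_l\psi_l+t(I-\Pi_i)e_u$ and covariance $I-\Pi_i$. Indeed, each step conditions a Gaussian law on one linear functional that is fixed by the past. This has two consequences.
\begin{itemize}
\item[(a)] Under $\PP_0$, the variance of $g_u$ given the data is $1-p_u$.
\item[(b)] If $\psi_i\ne0$, the law of $\zeta_i$ given the past is $\mathcal N(t\langle\psi_i,e_u\rangle,1)$. Let $P_0$ and $P_{u,t}$ be the laws of the data without and with the shift. The chain rule for the Kullback--Leibler divergence gives $\mathrm{KL}(P_0\|P_{u,t})=t^2\,\E_0[p_u]/2$.
\end{itemize}

\medskip\noindent\emph{Step 4: the lower-order terms consume runs.}
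Let $\mathcal S$ be the range of $\Pi_n$. The backward shift $(T_i\xi)_\gamma:=\xi_{\gamma+\mathbf e_i}$ is a contraction of $\ell^2(\N^d)$, and $T_i\phi(\mathbf z)=z_i\phi(\mathbf z)$. Hence $T_i\mathcal S\subseteq\mathcal S$. Since
$$
\sqrt{p_\gamma}=\max\{|\xi_\gamma|:\ \xi\in\mathcal S,\ \|\xi\|\le1\},
$$
we get $p_{\gamma+\mathbf e_i}\le p_\gamma$. In particular,
\begin{equation}\label{eq:mono}
p_u\le p_w\qquad\text{for all }w\subseteq u .
\end{equation}
Let $\bar p_j$ be the average of $\E_0[p_w]$ over the sets $w$ of size $j$. A uniform $j$-subset of a uniform $k$-subset is uniform, so (\ref{eq:mono}) gives $\bar p_j\ge\bar p_k$ for $j\le k$. Thus $n\ge\sum_{j\le k}\binom dj\bar p_j\ge D\bar p_k$, that is,
\begin{equation}\label{eq:key}
\bar p_k\le n/D .
\end{equation}

\medskip\noindent\emph{Step 5: a Bayesian bound.}
Let $\eta_u$ be $\widehat\theta_u/a$ clipped to $[-B,B]$. On $\mathcal E$, clipping does not increase the distance to $g_u$. By (a), $\E_0[(\eta_u-g_u)^2]\ge1-\E_0[p_u]$. The $L^4$-norm of $\eta_u-g_u$ is at most $B+2$. So, by the Cauchy--Schwarz inequality and (\ref{eq:lambda}), $\mathcal E^c$ contributes at most $1/(2D)$ to that expectation. Therefore
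\begin{equation}\label{eq:bayes}
\E_0\big[(\widehat\theta_u-\D^uf_g(\mathbf 0))^2\,\mathbf 1_{\mathcal E}\big]\ge a^2\Big(1-\E_0[p_u]-\frac1{2D}\Big).
\end{equation}
Sum over $u$, and use (\ref{eq:class}), (\ref{eq:key}) and $1-n/D\ge1/D$. As the method is arbitrary,
\begin{equation}\label{eq:low1}
\RR_n^{tot}\ge\frac{a^2}2\binom dk\Big(1-\frac nD\Big),\qquad\RR_n\ge\frac{a^2}2\Big(1-\frac nD\Big).
\end{equation}
Since $a^2\asymp S^2/D$, this proves the lower bound on $\RR_n^{tot}$. It also proves the lower bound on $\RR_n$ when $n>D/64$.

\medskip\noindent\emph{Step 6: a testing bound.}
Assume $n\le D/64$, and put $t:=\min\{\sqrt{D/n},\,c_0M_k/a\}$. If $t<8$, then $a>c_0M_k/8$, and (\ref{eq:low1}) already gives $\RR_n\ge cM_k^2$.

Let $t\ge8$. By (\ref{eq:key}), some $u$ satisfies $\E_0[p_u]\le n/D$. By (b) and Pinsker's inequality, the total variation distance between $P_0$ and $P_{u,t}$ is at most $1/2$. Hence
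$$
P_0(\widehat\theta_u\ge at/2)+P_{u,t}(\widehat\theta_u<at/2)\ge1/2,
$$
and one of these two events has probability at least $1/4$. In both cases, write the coefficients as $g$ or $g+te_u$ with $g\sim\PP_0$. The event $\mathcal E^c\cup\{|g_u|>2\}$ has probability less than $1/8$. Outside it, the function belongs to $\F_S$ by (\ref{eq:class}), and its derivative is within $at/4$ of $0$ or of $at$, respectively. So in one of the two cases, with probability at least $1/8$, the function belongs to $\F_S$ and the error is at least $at/4$. Consequently,
$$
\RR_n\ge\frac{a^2t^2}{128}\ge c\,\min\Big\{\frac{S^2}n,\ M_k^2\Big\}.
$$
This completes the proof of Theorem \ref{th:main}.

\subsection*{Proof of Corollary \ref{co:family}}

If $n\ge D_{\mathcal U}$, evaluate $f$ at $\x_A$ for all the sets $A$ counted by $D_{\mathcal U}$. Return $\mathbf s^uh^{-k}\Delta_u$, and let $h\to0$. Conversely, let $n<D_{\mathcal U}\le D$. Summing over those same sets, (\ref{eq:mono}) gives $n\ge D_{\mathcal U}\min_{u\in\mathcal U}\E_0[p_u]$. Some $u\in\mathcal U$ thus satisfies $1-\E_0[p_u]\ge1/D$. By (\ref{eq:bayes}), the worst-case MSE of any method is at least $a^2/(2D)>0$.

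\section{Proof of Theorem \ref{th:allk}}\label{app:allk}

Put $m:=M_k/k!$ and take $\x=\mathbf 0$.

\medskip\noindent\emph{Upper bound.}
The polynomial $P(\vv):=\nabla^kf(\x)(\vv,\ldots,\vv)/k!$ is bounded by $m$ on the unit sphere. Let $\mathbf s$ have independent uniform signs on $u$ and zeros elsewhere. Then $\D^uf(\x)=\E[P(\mathbf s)\mathbf s^u]$, so $|\D^uf(\x)|\le k^{k/2}m$. The zero estimator thus has MSE at most $k^km^2$.

This is enough when $n<2(k+1)$, because then $d^{k-1}/n\ge k^k/(2k(k+1))$. Otherwise, we also use Proposition \ref{pr:cov} with $N=\lfloor n/(k+1)\rfloor$, $h\to0$ and the nodes $0,1,\ldots,k$. The coefficient of node $j$ is $(-1)^{k-j}\binom kj/k!$, so $\Gamma_k\le2^kk^k/k!\le(2e)^k$. As $d+4k\le5d$, the resulting bound is at most $C_*^km^2d^{k-1}/n$.

\medskip\noindent\emph{Lower bound.}
Let $(g_\gamma)_{|\gamma|=k}$ be independent $\mathcal N(0,1)$ variables, and put
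$$
H_g(\y):=\sum_{|\gamma|=k}g_\gamma\sqrt{k!/\gamma!}\ \y^\gamma,\qquad A:=10(k+1)\sqrt d,\qquad f_g:=\frac m{2A}H_g .
$$
By the multinomial formula, $H_g$ has variance one at each unit vector. The proof of (\ref{eq:net}), with $\lambda=5$, shows that $|H_g|\le A$ on the sphere with probability greater than $0.99$. Take
$$
t:=\min\Big\{\Big(\frac1n\binom dk\Big)^{1/2},\ \frac{Ak^{k/2}}{\sqrt{k!}}\Big\}\ge8 .
$$
Since $|\y^u|\le k^{-k/2}$ on the sphere, both $f_g$ and $f_{g+te_u}$ are bounded there by $m$ on that event. By Banach's theorem, they belong to $\F_{S_{\max}}$. Moreover, $\D^uf_g=ag_u$ with $a:=m\sqrt{k!}/(2A)$.

Any real linear functional of $f_g$ is a linear functional of the finite vector $g$. So Step 3 of Appendix \ref{app:main} applies to such observations, and some $u$ satisfies $\E_0[p_u]\le n/\binom dk$. The testing argument of Step 6 then bounds the worst-case MSE from below by
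$$
\frac{a^2t^2}{128}=\frac{m^2}{512}\min\Big\{\frac{k!\binom dk}{100(k+1)^2\,d\,n},\ k^k\Big\}.
$$
The result follows from $k!\binom dk\ge(d/e)^k$.

\end{appendices}

\begin{thebibliography}{99}

\bibitem{lamboni22}
M.~Lamboni, Weak derivative-based expansion of functions: ANOVA and some inequalities, Mathematics and Computers in Simulation 194 (2022) 691--718.

\bibitem{roustant14}
O.~Roustant, J.~Fruth, B.~Iooss, S.~Kuhnt, Crossed-derivative based sensitivity measures for interaction screening, Mathematics and Computers in Simulation 105 (2014) 105--118.

\bibitem{hare23}
W.~Hare, G.~Jarry-Bolduc, C.~Planiden, A matrix algebra approach to approximate Hessians, arXiv:2304.03222 (2023).

\bibitem{akhavan23}
A.~Akhavan, E.~Chzhen, M.~Pontil, A.~B. Tsybakov, Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm, arXiv:2306.02159 (2023).

\bibitem{lamboni24axioms}
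M.~Lamboni, Optimal and efficient approximations of gradients of functions with nonindependent variables, Axioms 13~(7) (2024) 426.

\bibitem{spall00}
J.~C. Spall, Adaptive stochastic approximation by the simultaneous perturbation method, IEEE Transactions on Automatic Control 45 (2000) 1839--1853.

\bibitem{feng22}
Y.~Feng, T.~Wang, Stochastic zeroth order gradient and Hessian estimators: variance reduction and refined bias bounds, arXiv:2205.14737 (2022).

\bibitem{lamboni24}
M.~Lamboni, Optimal estimators of cross-partial derivatives and surrogates of functions, arXiv preprint (July 2024).

\bibitem{fang26}
S.~Fang, X.~Wang, H.~Zeng, T.~Zhou, Variance stable Gaussian smoothing estimator for arbitrary high-order derivatives, arXiv:2611.19909 (2026).

\bibitem{alab20}
A.~Alabdulkareem, J.~Honorio, Information-theoretic lower bounds for zero-order stochastic gradient estimation, arXiv:2003.13881 (2020).

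\bibitem{lam20}
H.~Lam, H.~Li, X.~Zhang, Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations, arXiv:2007.04443 (2020).

\bibitem{loginov26}
T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, A.~Gasnikov, Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions, arXiv:2610.05517 (2026).

\bibitem{charikar04}
M.~Charikar, K.~Chen, M.~Farach-Colton, Finding frequent items in data streams, Theoretical Computer Science 312 (2004) 3--15.

\bibitem{heinrich92}
S.~Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, Journal of Complexity 8 (1992) 277--300.

\bibitem{kunsch17}
R.~J. Kunsch, High-dimensional function approximation: breaking the curse with Monte Carlo methods, arXiv:1704.08213 (2017).

\bibitem{price11}
E.~Price, D.~P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, in: 52nd IEEE Symposium on Foundations of Computer Science, 2011, pp. 295--304.

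\bibitem{nie15}
Z.~Nie, A.~Y. Wang, Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry, Journal of Combinatorial Theory, Series A 134 (2015) 196--220.

\bibitem{banach38}
S.~Banach, \"Uber homogene Polynome in $(L^2)$, Studia Mathematica 7 (1938) 36--44.

\end{thebibliography}

\end{document}
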